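# Maximizing the HSIC Signal-to-Noise Ratio Can Destroy Test Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels for independence testing are often learned by maximizing the signal-to-noise ratio (SNR) of the Hilbert-Schmidt Independence Criterion (HSIC). We show that, over a rich kernel class, better optimization can force a worse test. First, we give a distribution on $\{0,1,2\}^2$ whose SNR has no maximizer, and for which *every* kernel pair within $\varepsilon$ of the supremum needs $\Omega(1/\varepsilon)$ test samples. Second, for each $N\ge3$ we construct an open set of $N\times N$ tables on which the best such pair needs $\Theta(\varepsilon^{-(N-2)})$ samples. Finally, we study the global maximizer, over all kernels bounded by one, of the empirical SNR with $n$ training points and variance regularizer $1/n\le\lambda\to0$. On our tables it needs $\Theta(\lambda^{-(N-2)/(2N-3)})$ test samples. On every fixed dependent table $O(\lambda^{-1/2})$ samples suffice, so the exponent $1/2$ is the best possible. All power statements concern permutation tests with a fixed level and a fixed number of random permutations.

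## 1 Introduction

An HSIC test (Gretton et al., 2005) can be no better than its kernels, so it is natural to learn them on a training split. Xu, Liu & Sutherland (2026) do this by maximizing an estimate of
$$J=\mathrm{HSIC}/\sigma ,$$
where $\sigma$ is the asymptotic standard deviation of the estimator under the alternative. The criterion comes from two-sample testing (Gretton et al., 2012; Sutherland et al., 2017; Liu et al., 2020). Its justification is that, for fixed kernels, $\sqrt m\,J$ is the leading term in the normal approximation to the power with $m$ samples. Xu et al. prove that their estimate converges to $J$ uniformly over suitable classes with $\sigma$ bounded below. They conclude that, given enough training data, it selects kernels of maximal asymptotic power.

Whether $J$ is the right target has been disputed. Ren et al. (2024), the closest precedent for our work, argued that the criterion misbehaves as a Gaussian bandwidth tends to zero, and added an estimate of the rejection threshold. Xu et al. (Appendix F.5) replied that this argument depends on the choice of estimator and says nothing about the global maximum.

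Our first contribution is an example to which neither objection applies. Let $X$ be uniform on $\mathbb Z_3$, and let $Y=X$ with probability $2/3$ and $Y=X+1$ otherwise. This dependence is easy to detect. Yet every kernel pair whose *population* SNR is within $\varepsilon$ of the supremum is nearly blind to it. If $m\to\infty$ and $m\varepsilon\to0$, the limiting power is at most the level. Among kernels with near-optimal SNR there is no good one to pick.

Our second contribution explains the example and shows that it is stable. The SNR depends on a kernel pair only through a product of two positive semidefinite matrices. Such a product has real eigenvalues, and the best matrix with real eigenvalues can be a Jordan block. Kernels can approach that block only by losing their signal. Multiple eigenvalues at the optimum are a familiar feature of spectral optimization (Burke et al., 2001; Noferini & Poloni, 2021), but to our knowledge they have not been connected to kernel selection. We construct open sets of distributions for which the block has the largest possible size.

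Finally, we turn to learned kernels. Adding $\lambda$ to the variance estimate keeps the selected HSIC above a multiple of $\sqrt\lambda$, which gives a test with $O(\lambda^{-1/2})$ samples. We prove that this elementary guarantee has the best possible exponent. We also give lower bounds for growing minibatches and for the threshold-corrected criterion.

## 2 HSIC Tests on Finite Alphabets

**Problem 2.1 (Kernel selection).** Let $P$ be a *table*, meaning a distribution of $(X,Y)$ on $\{0,\dots,N-1\}^2$, with positive marginals. Fix $\alpha\in(0,1/4]$ and an integer $B\ge1/\alpha$. Given nonconstant kernels $k,l$ and $m\ge4$ test points, compute the unbiased HSIC estimator $\hat\eta$ (Song et al., 2012) on the data and on $B-1$ independent uniform shuffles of the $Y$ values. Reject when at most $\alpha B$ of these $B$ values are at least the observed one. Write $\pi_m$ for the power. We want kernels with small
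$$m^*(k,l)=\inf\{m_0:\ \pi_m\ge\tfrac12\text{ for all }m\ge m_0\}.$$

This is the test in Algorithm 1 of Xu et al. Throughout, $c$ and $C$ are positive constants that may depend on $P,\alpha,B$, but never on kernels or sample sizes. Matrix norms and inner products are Frobenius.

### 2.1 Kernels as matrices

Let $r=N-1$. Fix $e(x)\in\mathbb R^r$ whose coordinates form an orthonormal basis of the mean-zero functions under the uniform law. Thus $e(x)^\top e(x')=N\mathbb 1\{x=x'\}-1$.

A feature map of $k$ can be written as $\phi(x)=\phi_0+Me(x)$, and we represent $k$ by $K=M^*M\succeq0$. Every positive semidefinite $K$ arises in this way. Represent $l$ by $L$ likewise.

Let $D=\operatorname{Cov}_P(e(X),e(Y))$, and let $\tilde e$ denote $e$ centered under the relevant marginal. The population HSIC $\eta$, its witness function $w$, and the asymptotic variance are
$$\eta=\|K^{1/2}DL^{1/2}\|^2,\qquad w(x,y)=\tilde e(x)^\top KDL\,\tilde e(y),\qquad \sigma^2=4\operatorname{Var}_P w. \tag{1}$$
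Here $\mathbb E_Pw=\eta$, and the last formula holds because the influence function of $\eta$ is $2(w-\eta)$. Put $J=\eta/\sigma$, with $J=0$ if $\eta=0$, and let $J^*=\sup_{k,l}J$.

Suppose that $D$ is invertible and $\eta>0$. Set $\Lambda=DLD^\top$ and $Z=rK\Lambda/\eta-I$. Then
$$J^{-2}=F_P(Z):=\frac4{r^2}\operatorname{Var}_P\!\big(\tilde e(X)^\top(I+Z)D^{-\top}\tilde e(Y)\big). \tag{2}$$
The function $F_P$ is a quadratic polynomial on the space $\mathcal T$ of traceless $r\times r$ matrices. Since $K\Lambda$ has the eigenvalues of $K^{1/2}\Lambda K^{1/2}$, the matrix $Z$ lies in the closed cone
$$\mathcal R=\{Z\in\mathcal T:\ \text{all eigenvalues of }Z\text{ are real}\}.$$

### 2.2 Test power

Power is governed by a different ratio,
$$A=\frac{\eta}{\operatorname{tr}K\operatorname{tr}L},$$
a trace-normalized form of centered kernel alignment (Cortes et al., 2012). Let $P_0$ be the table from the introduction.

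**Proposition 2.2 (Power and alignment).** *For every table with positive marginals:*

*(a) Every kernel pair satisfies $1-\pi_m\le Ce^{-cmA}$.*

*(b) If $A\le c$ and $m\ge C$, then $1-\pi_m\ge m^{-C}e^{-CmA}$.*

*(c) Along any sequence of kernel pairs with $m\to\infty$ and $mA$ bounded, $\limsup\pi_m<1$.*

*(d) Suppose $m\to\infty$ and $mA\to0$. If $P=P_0$, then $\pi_m\to\lfloor\alpha B\rfloor/B$. For each $\delta>0$, all $P$ in some neighborhood of the uniform table satisfy $\limsup\pi_m\le\alpha+\delta$.*

The proof, in Appendix A, uses standard tools. What we need from it is uniformity over kernels, which the fixed-kernel normal approximation does not provide.

## 3 A Table with No Good Maximizer

**Theorem 3.1.** *For $P_0$ we have $J^*=1$, and every kernel pair satisfies*
$$J^2\le1-\tfrac32A .$$
*Moreover, $J$ has no local maximum as a function of $(K,L)$.*

Thus $J\ge1-\varepsilon$ forces $A\le4\varepsilon/3$. Proposition 2.2 then gives the following.

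**Corollary 3.2.** *For $P_0$, any sequence of kernel pairs with $m\to\infty$ and $m(1-J)\to0$ has power tending to $\lfloor\alpha B\rfloor/B\le\alpha$. Any pair with $J\ge1-\varepsilon$ and $\varepsilon\le c$ has type II error at least $m^{-C}e^{-C\varepsilon m}$ for all $m\ge C$.*

In comparison, the delta kernels $\mathbb 1\{x=x'\}$ and $\mathbb 1\{y=y'\}$ have $J=1/\sqrt2$ and type II error at most $Ce^{-cm}$. Near-maximizers therefore lose even when the kernels are held fixed and $m\to\infty$.

*Proof of Theorem 3.1.* For later use, first let $X$ be uniform on $\mathbb Z_3$ and let $Y-X$ be independent of $X$, with any nonuniform law $p$.

**The objective.** Take $e(x)=\sqrt2(\cos\frac{2\pi x}3,\sin\frac{2\pi x}3)$. Then $D$ is a nonzero multiple of a rotation, and $e(x)^\top De(y)=g(y-x)$ with $g(j)=3p_j-1$. Put $\chi^2=\|D\|^2$, so that $D^{-\top}=2D/\chi^2$.

Write $Z=t\Omega+S$, where $\Omega$ is a quarter turn and $S$ is symmetric with eigenvalues $\pm s$. Then $\operatorname{tr}Z^2=2(s^2-t^2)$. Orient $\Omega$ so that
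$$e(x)^\top\Omega De(y)=g'(y-x),\qquad g'(j)=\big(g(j-1)-g(j+1)\big)/\sqrt3 .$$
The matrix $SD$ is a multiple of a reflection. Hence $e(x)^\top SDe(y)$ is a function of $x+y$, with mean zero and mean square $\chi^2s^2$ under the uniform law. Since $X+Y$ is uniform and independent of $Y-X$, for any real $t_0$ we have
$$\operatorname{Var}_P\big(e(X)^\top(t_0I+Z)De(Y)\big)=\operatorname{Var}_p(t_0g+tg')+\chi^2s^2 . \tag{3}$$
Therefore
$$F_P(Z)=\frac4{\chi^4}\big[\operatorname{Var}_p(g+tg')+\chi^2s^2\big]. \tag{4}$$
For $P_0$ we have $g=(1,0,-1)$, $g'=(-1,2,-1)/\sqrt3$ and $\chi^2=2/3$, so
$$J^{-2}=2(1-\sqrt3\,t)^2+6s^2 . \tag{5}$$

**The constraint.** For $a\in\mathbb R^2$ let $S_a=\left(\begin{smallmatrix}a_1&a_2\\a_2&-a_1\end{smallmatrix}\right)$. After scaling, $K=(I+S_a)/2$ and $\Lambda=(I+S_b)/2$, with $a,b$ in the unit disc. Then $\operatorname{tr}L=3$, and multiplying out $K\Lambda$ gives
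$$3A=\frac{1+a\cdot b}2,\qquad s=\frac{|a+b|}{1+a\cdot b},\qquad t=\pm\frac{a_1b_2-a_2b_1}{1+a\cdot b}.$$
In orthonormal coordinates whose first axis contains $a+b$, write $a=(\xi\cos\theta,\sin\theta)$ and $b=(\zeta\cos\theta,-\sin\theta)$, with $|\xi|,|\zeta|\le1$. We may assume $A>0$, so that $\cos\theta>0$ and $\xi\zeta>-1$. Put $\kappa=(\xi+\zeta)/(1+\xi\zeta)$. With the second axis suitably oriented,
$$3A=\tfrac12(1+\xi\zeta)\cos^2\theta\le\cos^2\theta,\qquad s=|\kappa|/\cos\theta,\qquad t=\kappa\tan\theta .$$
Substituting $z=\kappa/\cos\theta$ in (5) and minimizing over $z$,
$$J^{-2}=2(1-\sqrt3\,z\sin\theta)^2+6z^2\ge\frac2{1+\sin^2\theta}.$$
Hence $J^2\le1-\frac12\cos^2\theta\le1-\frac32A$.

**No local maximum.** Equation (5) also reads
$$J^{-2}=1+(1-2\sqrt3\,\kappa\tan\theta)^2+6\kappa^2 .$$
If $\kappa\ne0$, shrink $(\xi,\zeta)$ slightly, which reduces $|\kappa|$, and adjust $\theta$ to preserve $\kappa\tan\theta$. If $\kappa=0$, move $\theta$ slightly so that it is nonzero, then give $\kappa$ a small value of the same sign. In both cases $J$ increases. If $\eta=0$, nearby positive definite pairs have $J>0$.

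**A maximizing sequence.** Let $u=(1,\delta,0)$ and $v=(0,1,0)$, and set
$$k(x,x')=u(x)u(x')+\delta\,\mathbb 1\{x=x'\},\qquad l(y,y')=v(y)v(y')+\delta\,\mathbb 1\{y=y'\}.$$
Put $\tilde u(x)=\mathbb 1\{x=0\}-\frac13$ and $\tilde v(y)=\mathbb 1\{y=1\}-\frac13$. As $\delta\downarrow0$,
$$9w(x,y)/\delta\to\tilde u(x)\tilde v(y)+\tilde u(x)g(y)+g(1-x)\tilde v(y).$$

| $(x,y)$ | $(0,0)$ | $(1,1)$ | $(2,2)$ | $(0,1)$ | $(1,2)$ | $(2,0)$ |
|---|---|---|---|---|---|---|
| $9P_0(x,y)$ | 2 | 2 | 2 | 1 | 1 | 1 |
| $\lim 81w/\delta$ | 4 | 4 | 7 | 4 | 1 | 1 |

The last row has mean $4$ and variance $4$ under $P_0$, so $J\to1$ by (1). ∎

The limiting features in this sequence, $\mathbb 1\{X=0\}$ and $\mathbb 1\{Y=1\}$, are exactly independent. The SNR approaches its supremum as the representation discards all of the dependence.

## 4 Connecting the SNR to Jordan Blocks

Over $\mathcal R$, the quadratic (5) is minimized where $s=t=1/(2\sqrt3)$. These minimizers are nonzero nilpotent matrices, so $I+Z$ is similar to a Jordan block. We now show that this survives perturbation, and that larger blocks are more damaging.

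**Definition 4.1.** A table $P$ *collapses with order $d$* if there are $c,C>0$ such that every table in a neighborhood of $P$ satisfies $c\le J^*\le C$ and the following.

(i) Every kernel pair has $J\le J^*-cA^{1/d}$.

(ii) For each $\varepsilon\in(0,1/4]$, some pair has $J\ge J^*-C\varepsilon$ and $A\ge c\varepsilon^d$.

The tables that collapse with a given order form an open set, and for none of them is $J^*$ attained.

**Theorem 4.2 (Collapse on open sets).**

*(a) Let $X$ be uniform on $\mathbb Z_3$, and let $Y-X$ be independent of $X$ with nonuniform law $p$. If $p_0,p_1,p_2$ are distinct, the table collapses with order $1$. Otherwise the delta kernels maximize $J$.*

*(b) For every $N\ge3$, each neighborhood of the uniform $N\times N$ table contains a nonempty open set of tables that collapse with order $N-2$.*

The proof is in Appendix B. The idea is to make every minimizer of $F_P$ over $\mathcal R$ a single nilpotent block of size $r$. An $\varepsilon$-optimal $Z$ then has eigenvalues of size $O(\sqrt\varepsilon)$, although $Z^{r-1}$ stays away from zero. These two facts are compatible only if $A=O(\varepsilon^{r-1})$.

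For each $N$, fix such an open set inside the neighborhood given by Proposition 2.2(d) with $\delta=1/8$. We call its members *hard tables of order $d=N-2$*, and we count $P_0$ as a hard table of order $1$.

For a hard table, Proposition 2.2(d) implies that $\pi_m<1/2$ whenever $C\le m\le c/A$; otherwise we could extract a sequence contradicting it. Together with part (a), this gives
$$c/A\le m^*\le C/A\qquad\text{whenever }A\le c. \tag{6}$$

**Corollary 4.3.** *For a hard table of order $d$, as $\varepsilon\to0$,*
$$\min\{m^*(k,l):\ J(k,l)\ge J^*-\varepsilon\}=\Theta(\varepsilon^{-d}).$$

**Deep kernels.** The lower bound also applies to near-maximizers within the deep kernel class of Xu et al., provided the networks can represent every map from the alphabet to $\mathbb R^r$. Indeed, the unit-bandwidth Gaussian kernel on features $tK^{1/2}e(x)$ is represented by $t^2K+O(t^4)$. Giving the input-space kernel weight $o(t^2)$ and letting $t\to0$ shows that this class has the same supremum $J^*$.

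## 5 Limits of Learned Kernels

Let $\mathcal K$ be the set of all kernel pairs with $k(x,x)\le1$ and $l(y,y)\le1$. Xu et al. maximize
$$\hat J^\lambda=\hat\eta\big/\sqrt{\hat\sigma^2+\lambda},$$
where $\hat\sigma^2$ is the variance estimator recalled in Appendix A.

**Theorem 5.1 (Sample complexity of the learned test).** *Let $0<\lambda=\lambda_n\to0$, and let $(\hat k,\hat l)$ maximize $\hat J^\lambda$ over $\mathcal K$ on $n$ i.i.d. training points. Each of the following holds with probability tending to one.*

*(a) For a hard table of order $d$,*
$$m^*(\hat k,\hat l)\ge c\min\big\{\lambda^{-d/(2d+1)},\ n^{d/(d+1)}\big\}.$$

*(b) If also $\lambda\ge1/n$, this is sharp: $m^*(\hat k,\hat l)\le C\lambda^{-d/(2d+1)}$.*

*(c) For every dependent table with positive marginals, if $\lambda\ge1/n$ then $m^*(\hat k,\hat l)\le C\lambda^{-1/2}$.*

Since $d$ is arbitrary, no exponent below $1/2$ can hold in (c). The theory of Xu et al. takes $\lambda\asymp n^{-1/3}$. With that choice the learned test needs $\Theta(n^{1/9})$ samples on $P_0$, and the supremum of the growth exponent over finite tables is exactly $1/6$. The distribution is fixed in these statements, so the untrained delta kernels need only $O(1)$ samples.

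The next result treats three other forms of the objective.

**Theorem 5.2 (Variants).** *Let $P$ be a hard table of order $d$.*

*(a) Minibatches. Maximize over $\mathcal K$ the expectation of $\hat J^\lambda$ on an i.i.d. batch of size $b$. Let $b\to\infty$ and $\lambda\to0$, with $1/\lambda$ at most polynomial in $b$. Then eventually every maximizer has $m^*\ge c(\lambda+1/b)^{-d/(2d+1)}$.*

*(b) Threshold correction. Let $\psi(k,l)$ be the exact $1-\alpha$ quantile of the limit law of $m\hat\eta$ under the product of the marginals. For large $m$, any pair that maximizes $(\eta-\psi/m)/\sigma$ to within $m^{-1/(d+1)}$, among pairs with $\eta>0$, satisfies*
$$1-\pi_m\ge\exp\big(-Cm^{1/(d+1)}\big).$$

*(c) Plug-in estimates. Maximize $\eta/\sqrt{\sigma^2+\lambda}$ over $\mathcal K$ at the empirical table of $n$ training points, with $0<\lambda\le n^{-3}$, and test on $n$ new points. The resulting test is inconsistent: its power has $\limsup$ below one.*

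Both theorems are proved in Appendix C. Part (b) concerns an idealized version of the correction of Ren et al. On $P_0$ it leaves a type II error of at least $e^{-C\sqrt m}$, against at most $Ce^{-cm}$ for the delta kernels.

## 6 Discussion

**The obstruction comes from the product of two kernels.** In two-sample testing, any function whose mean differs under the two distributions is proportional to the witness of a rank-one kernel (see Kübler et al., 2022). There is no counterpart of the constraint $Z\in\mathcal R$. Collapse also differs from the degeneracy discussed by Wei et al. (2025), in which the variance vanishes while the signal stays positive. Here both vanish, at the same rate.

**Larger sample spaces.** Draw labels from $P_0$, then independently replace each label by a random object, such as an image, from which the label can be recovered. Averaging the feature maps within labels preserves HSIC, and it cannot increase $\sigma$ or the feature variances. So $J^*=1$ and $J^2\le1-\frac32A$ still hold for bounded kernels, with $A$ equal to HSIC divided by the product of the two feature variances.

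**Relation to the positive results.** The uniform convergence theorem of Xu et al. is not contradicted. It assumes a lower bound on $\sigma$, and on a collapsing table $\sigma\to0$ along every maximizing sequence in $\mathcal K$. What fails is the step from high SNR to high power. Their experiments are not contradicted either, since they use a fixed batch size, a fixed regularizer and finitely many gradient steps. Our bounds concern near-optimal points as those restrictions are relaxed, and we do not analyze gradient trajectories.

## 7 Conclusion and Future Work

On open sets of finite tables, near-optimal HSIC signal-to-noise ratio and small sample complexity are incompatible. We found the order of this trade-off on those sets, and the worst-case exponent for the regularized learner over all bounded kernels. It remains open how common collapse is among large random tables, and whether a continuous alternative can force $m^*$ to grow faster than every power of $1/\varepsilon$.

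## A Test Power

### A.1 Preliminaries

The test is invariant to scaling, so in this appendix $\operatorname{tr}K=\operatorname{tr}L=1$ and $\eta=A$. By (1), any two tables $R,R'$ satisfy
$$\big|\sqrt{A(R)}-\sqrt{A(R')}\big|\le\|D_R-D_{R'}\|\le C\|R-R'\|. \tag{7}$$

The estimator $\hat\eta$ is a U-statistic with a symmetric kernel $h$ of order four. By polarization, $h$ is determined by the identity $\mathbb E_Rh=\eta(R)$ for all $R$. It is therefore bilinear in $(K,L)$ and uniformly bounded. Let $h_i$ be the average of $h$ over the quadruples containing point $i$. The estimator $\hat\sigma^2$ is $16$ times the empirical variance of the $h_i$.

Let $G_R$ be a centered Gaussian matrix with the covariance of $\tilde e(X)\tilde e(Y)^\top$ under $R$. Put
$$\xi_R=\|K^{1/2}G_RL^{1/2}\|^2-\mathbb E\|K^{1/2}G_RL^{1/2}\|^2 .$$

### A.2 Lemmas

**Lemma A.1 (Plug-in approximation).** *Uniformly over kernels and over samples of size $n$ with empirical table $R$,*
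$$\hat\eta=\eta(R)+\beta(R)/n+O(n^{-2}),\qquad\hat\sigma=\sigma(R)+O(1/n),$$
*where $\beta$ is a polynomial in $(R,K,L)$. For any table $R$ with $\eta(R)=0$, we have $\beta(R)=-\mathbb E\|K^{1/2}G_RL^{1/2}\|^2$.*

*Proof.* Separate the index quadruples with no repeat, with exactly one repeated pair, and the rest. This gives the first expansion, with $\beta(R)=6\big(\eta(R)-\mathbb E_Rh(z_1,z_1,z_2,z_3)\big)$.

Similarly, $h_i=\bar h(z_i)+O(1/n)$, where $\bar h(z)=\mathbb E_Rh(z,z_2,z_3,z_4)$. The influence function of $\eta$ is $4(\bar h-\eta)$, so $16\operatorname{Var}_R\bar h=\sigma^2(R)$. Standard deviation is Lipschitz in the supremum norm, which gives the second expansion.

Now let $\eta(R)=0$, and draw $n$ points from $R$ with empirical table $\hat R$. Then $\sqrt n(D_{\hat R}-D_R)\Rightarrow G_R$, with bounded fourth moments. Unbiasedness gives $0=n\mathbb E\hat\eta\to\mathbb E\|K^{1/2}G_RL^{1/2}\|^2+\beta(R)$. ∎

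### A.3 Proof of Proposition 2.2

Let $\hat P$ be the empirical table, $\hat Q$ the product of its marginals, and $Q$ the product of the marginals of $P$. Put $\nu=\lfloor\alpha B\rfloor$. The test rejects exactly when fewer than $\nu$ shuffled statistics are at least the observed one.

**(a)** The cell counts of $\hat P$ are binomial. Given the data, those of a shuffled table $R$ are hypergeometric with mean $m\hat Q$. By Hoeffding's (1963) inequality, each of $\|\hat P-P\|$ and $\|R-\hat Q\|$ exceeds $t$ with probability at most $Ce^{-cmt^2}$.

By (7) and Lemma A.1, outside an event of probability $Ce^{-cmA}$, the observed statistic is at least $9A/16-C/m$ and every shuffled one is at most $A/16+C/m$. The test then rejects if $mA\ge C$. Enlarging the constant covers smaller $mA$.

**(b)** For large $m$, with probability at least $1/2$, all empirical marginals are at least $c$ and the observed statistic is at most $2A+C/m$. Condition on such data.

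Let $u,v$ be top unit eigenvectors of $K,L$, let $t=C_1\sqrt{A+1/m}$, and define
$$R(x,y)=\hat Q(x,y)+tN^{-2}\,(u^\top e(x))(v^\top e(y)).$$
This has the marginals of $\hat P$, and $D_R=tuv^\top$, so $\eta(R)\ge t^2/r^2$. Round an $r\times r$ block of $R$ to multiples of $1/m$, and complete it to $R'$ with the same marginals. Then $\|R'-R\|\le C/m$.

Choose $C_1$ so large that the statistic of $R'$, which is at least $(t/r-C/m)^2-C/m$, exceeds the observed one. For $A\le c$ and $m\ge C$, the entries of $R'$ are positive and
$$\mathrm{KL}(R'\|\hat Q)\le\chi^2(R'\|\hat Q)\le C(A+1/m).$$

The number of sequences of a given type with entropy $H$, on $j$ symbols, lies between $(m+1)^{-j}e^{mH}$ and $e^{mH}$ (Cover & Thomas, 2006, Chapter 11). A shuffle therefore produces $R'$ with probability at least $(m+1)^{-N^2}e^{-m\,\mathrm{KL}(R'\|\hat Q)}$. If the first $\nu$ shuffles all do so, the test accepts.

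**(c)** Pass to a subsequence along which $K$ and $L$ converge and $\sqrt mK^{1/2}DL^{1/2}\to\Delta$. The limiting kernels have $\eta(P)=\eta(Q)=0$. By Lemma A.1, the observed value of $m\hat\eta$ converges in law to $\|\Delta+K^{1/2}G_PL^{1/2}\|^2+\beta(P)$.

For a shuffled table $R$, the permutation central limit theorem (Hoeffding, 1951) gives $\sqrt mD_R\Rightarrow G_Q$ conditionally on the data, in probability. So the shuffled values of $m\hat\eta$ converge jointly to independent copies of $\xi_Q$, independent of the observed limit.

The covariance of $G_Q$ is nonsingular, so $\xi_Q$ has a continuous law and is unbounded above. Hence $\pi_m$ converges to the corresponding rejection probability, which is less than one.

**(d)** Now $\Delta=0$, and the observed limit is $\xi_P$. Let $\Pi(P,K,L)$ be the probability that fewer than $\nu$ of $B-1$ independent copies of $\xi_Q$ are at least an independent $\xi_P$. It equals $\nu/B$ when the two laws agree, as they do at the uniform table. It is jointly continuous, and $(K,L)$ ranges over a compact set. This proves the second claim.

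For $P_0$, the equation $K^{1/2}DL^{1/2}=0$ forces $K=uu^\top$ and $L=vv^\top$, for unit vectors with $u^\top Dv=0$. Then $uv^\top=ZD$, where $Z=3uv^\top D^\top$ is traceless. Apply (3) with $t_0=0$, noting that $\operatorname{Var}_pg'=2/3$:
$$\operatorname{Var}(u^\top G_{P_0}v)=\tfrac23(t^2+s^2)=\|ZD\|^2=1=\operatorname{Var}(u^\top G_Qv).$$
So $\xi_{P_0}$ and $\xi_Q$ have the same law, and every subsequential limit of $\pi_m$ is $\nu/B$. ∎

## B Collapse

### B.1 Preliminaries

Let $d=r-1\ge1$. On $\mathcal R$ we have $\operatorname{tr}Z^2\ge0$, with equality exactly when $Z$ is nilpotent.

Call a quadratic polynomial $F$ on $\mathcal T$ *sharp* if there are $c,C>0$ with the following property. Every quadratic $F'$ whose coefficients are close enough to those of $F$ attains a minimum $F'_*$ on $\mathcal R$, and each $Z\in\mathcal R$ with $F'(Z)\le F'_*+c$ satisfies
$$F'(Z)-F'_*\ge c\operatorname{tr}Z^2,\qquad\|Z^d\|\ge c,\qquad\|Z\|\le C. \tag{8}$$
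Sharpness is an open condition. It is preserved by adding a constant to $F$ and by positively rescaling its values or its argument.

### B.2 Lemmas

**Lemma B.1 (A certificate for sharpness).** *Suppose that the degree-two part of $F$ is positive on $\mathcal R\setminus\{0\}$. Suppose that, for some $\mu>0$, the function $G=F-\mu\operatorname{tr}Z^2$ attains its minimum over $\mathcal T$ at a nilpotent matrix, and that every nilpotent minimizer has $Z^d\ne0$. Then $F$ is sharp.*

*Proof.* The nilpotent minimizers of $G$ form the set $\mathcal N=\arg\min_{\mathcal R}F$. By the first assumption, all $F'$ near $F$ satisfy $F'\ge c\|Z\|^2-C$ on $\mathcal R$. So $\mathcal N$ is compact and $F'$ attains its minimum.

By compactness, the near-minimizers of $F'$ lie in any prescribed neighborhood of $\mathcal N$, once $F'$ is close enough to $F$ and the tolerance is small enough. This gives the last two bounds in (8).

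For the first bound, consider $\Xi(Z)=(\operatorname{tr}Z^2,\dots,\operatorname{tr}Z^r)$ on $\mathcal T$. Its zeros are the nilpotent matrices. At each $Z\in\mathcal N$ the matrices $I,Z,\dots,Z^d$ are linearly independent, so $\Xi$ is a submersion there. By the implicit function theorem and compactness, each $Z$ near $\mathcal N$ has a nilpotent $Z^\circ$ with $\|Z-Z^\circ\|\le C|\Xi(Z)|$.

If also $Z\in\mathcal R$, then $|\operatorname{tr}Z^j|\le(\operatorname{tr}Z^2)^{j/2}\le\operatorname{tr}Z^2$ for $j\ge2$. Thus $\|Z-Z^\circ\|\le C_1\operatorname{tr}Z^2$.

The gradient of $G$ vanishes on $\mathcal N$. After shrinking the neighborhoods, the gradient of $F'-\mu\operatorname{tr}Z^2$ has norm at most $\mu/(2C_1)$ on the segment from $Z$ to $Z^\circ$. Since $Z^\circ\in\mathcal R$,
$$F'(Z)-F'_*\ge F'(Z)-F'(Z^\circ)\ge\tfrac\mu2\operatorname{tr}Z^2 .\qquad∎$$

For independent uniform $X,Y$, define the symmetric trilinear form
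$$T(W_1,W_2,W_3)=\mathbb E\prod_{i=1}^3e(X)^\top W_ie(Y).$$
For $O\in SO(r)$, define the matrix $\Gamma_O$ by $\langle W,\Gamma_O\rangle=T(WO,O,O)$ for all $W$.

**Lemma B.2.** *If $N\ge3$, then $\Gamma_O$ is nonsymmetric for some $O\in SO(r)$.*

*Proof.* Let $\tau=\mathbb E\,e(X)^{\otimes3}$, so that $T(O,O,O)=\langle\tau,O^{\otimes3}\tau\rangle$. For skew $\Omega$, the derivative of this function along $e^{t\Omega}O$ is $3\langle\Omega,\Gamma_O\rangle$.

If every $\Gamma_O$ were symmetric, the function would equal $\|\tau\|^2$ on the connected group $SO(r)$. Equality in Cauchy-Schwarz would make $\tau$ rotation invariant. Its cubic form would then be both odd and constant on the sphere, so $\tau=0$. But
$$\|\tau\|^2=\mathbb E\,(N\mathbb 1\{X=Y\}-1)^3=(N-1)(N-2)>0.\qquad∎$$

### B.3 Propositions

**Proposition B.3.** *If $D$ is invertible, $F_P$ is sharp and $\min_{\mathcal R}F_P>0$, then $P$ collapses with order $d$.*

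*Proof.* Work at any table near $P$, with quadratic $F$ and minimum $F_*$ on $\mathcal R$. By continuity, (8) holds, $c\le F_*\le C$, and $\|D^{-1}\|\le C$. All constants below are uniform on this neighborhood. By (2), $J^*\le F_*^{-1/2}$.

**Property (ii).** By (8), a minimizer $Z_*$ is nilpotent, with $\|Z_*^d\|\ge c$ and $\|Z_*\|\le C$. Choose a unit vector $v$ with $|Z_*^dv|\ge c$, and let $M$ have columns $Z_*^dv,\dots,Z_*v,v$. Then $Z_*=MUM^{-1}$, where $U$ has ones on the superdiagonal and zeros elsewhere. The possible pairs $(Z_*,v)$ lie in a compact set on which $M$ is invertible, so $M$ and $M^{-1}$ are uniformly bounded.

Put $\Theta=\operatorname{diag}(1,\varepsilon^{1/2},\dots,\varepsilon^{d/2})$ and $H=I+\sqrt\varepsilon\,(U+U^\top)$, which is positive semidefinite for $\varepsilon\le1/4$. Define
$$K=M\Theta^2M^\top,\qquad\Lambda=M^{-\top}\Theta^{-1}H\Theta^{-1}M^{-1},\qquad L=D^{-1}\Lambda D^{-\top}.$$
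Since $\Theta H\Theta^{-1}=I+U+\varepsilon U^\top$,
$$K\Lambda=I+Z_*+\varepsilon MU^\top M^{-1}.$$
Thus $\eta=r$ and $J^{-2}\le F_*+C\varepsilon$. Also $\operatorname{tr}K\le C$ and $\operatorname{tr}L\le C\varepsilon^{-d}$, so $A\ge c\varepsilon^d$. This proves both $J^*=F_*^{-1/2}$ and (ii).

**Property (i).** Since $A$ is bounded, it suffices to treat pairs for which $J^*-J$ is below a small constant. Then (8) applies to their matrix $Z$, and
$$\operatorname{tr}Z^2\le C(J^*-J)\le\tfrac14 .$$
Hence $\det(I+Z)\ge2^{-r}$, the inverse of $I+Z$ is bounded, and $\|Z^d(I+Z)\|\ge c$.

The symmetric matrix $H'=(r/\eta)K^{1/2}\Lambda K^{1/2}-I$ has the eigenvalues of $Z$, and $ZK^{1/2}=K^{1/2}H'$. Therefore
$$Z^d(I+Z)=\frac r\eta\,K^{1/2}(H')^d\,\big(K^{1/2}\Lambda^{1/2}\big)\,\Lambda^{1/2}.$$
We have $\|K^{1/2}\Lambda^{1/2}\|^2=\eta$, $\|H'\|^2=\operatorname{tr}Z^2$ and $\operatorname{tr}\Lambda\le C\operatorname{tr}L$. Taking norms gives $c\le CA^{-1/2}(\operatorname{tr}Z^2)^{d/2}$. So $A\le C(J^*-J)^d$. ∎

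### B.4 Main Results

*Proof of Theorem 4.2(a).* Substituting $s^2=t^2+\frac12\operatorname{tr}Z^2$ in (4) gives
$$F_P(Z)=G(t)+\frac2{\chi^2}\operatorname{tr}Z^2,\qquad G(t)=\frac4{\chi^4}\big[\operatorname{Var}_p(g+tg')+\chi^2t^2\big].$$
The strictly convex quadratic $G$ has a minimizer $t_*$, which is zero exactly when $\operatorname{Cov}_p(g,g')=0$. Since $p=(1+g)/3$ and $\sum_jg'(j)=\sum_jg(j)g'(j)=0$,
$$\operatorname{Cov}_p(g,g')=\frac13\sum_jg(j)^2g'(j)=\frac{(g(0)-g(1))(g(1)-g(2))(g(2)-g(0))}{3\sqrt3}.$$

If two of the $p_j$ agree, then $Z=0$ minimizes $F_P$ on $\mathcal R$. The delta kernels have $Z=0$.

Otherwise $t_*\ne0$, so $G(t_*)>0$. The nilpotent minimizers of $G$ are the matrices with $t=t_*$ and $s=|t_*|$, and these are nonzero. On $\mathcal R$ we have $|t|\le s$, so the degree-two part of (4) is positive away from zero. Lemma B.1 and Proposition B.3 apply. ∎

*Proof of Theorem 4.2(b).* Take $O$ from Lemma B.2 and write $\Gamma=\Gamma_O$.

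There is an orthonormal basis in which every superdiagonal entry of the nonzero skew matrix $\Gamma-\Gamma^\top$ is nonzero. Indeed, each such entry is an analytic function of the basis in the connected group $SO(r)$ and is not identically zero, so their product is not identically zero.

Let $Z_0$ be $-\frac23$ times the strictly upper triangular part of $\Gamma-\Gamma^\top$ in this basis. Then $Z_0$ is nilpotent, $Z_0^d\ne0$, and $Z_0-Z_0^\top=-\frac23(\Gamma-\Gamma^\top)$. The last identity says that
$$S=\tfrac14\big(Z_0^\top-2Z_0-2\Gamma\big)$$
is symmetric. For small $\gamma>0$, define
$$D_\gamma=\gamma(I+\gamma S)^{-1}O,\qquad P_\gamma(x,y)=N^{-2}\big(1+e(x)^\top D_\gamma e(y)\big).$$
This table has positive entries, uniform marginals and covariance matrix $D_\gamma$. It tends to the uniform table as $\gamma\to0$.

For $Z\in\mathcal T$, put $W=(I+\gamma Z)(I+\gamma S)O$. Since $\langle W,D_\gamma\rangle=\gamma r$, equation (2) gives
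$$\frac{r^2}4F_{P_\gamma}(\gamma Z)=\gamma^{-2}\big[\|W\|^2+T(W,W,D_\gamma)\big]-r^2 .$$
Compare with $Z=0$, using $\operatorname{tr}Z=0$. The first term in the bracket changes by $\gamma^2(\|Z\|^2+4\langle Z,S\rangle)+O(\gamma^3)$. The second changes by $2\gamma^2\langle Z,\Gamma\rangle+O(\gamma^3)$. Therefore, coefficient by coefficient,
$$\frac{r^2}4\big[F_{P_\gamma}(\gamma Z)-F_{P_\gamma}(0)\big]\ \longrightarrow\ F_0(Z):=\|Z\|^2+\langle Z,Z_0^\top-2Z_0\rangle .$$

Because $\operatorname{tr}Z_0^2=0$,
$$F_0(Z)-\tfrac12\operatorname{tr}Z^2=\|Z-Z_0\|^2-\tfrac12\operatorname{tr}\big[(Z-Z_0)^2\big]-\|Z_0\|^2 .$$
As $|\operatorname{tr}E^2|\le\|E\|^2$ for every matrix $E$, the right side is uniquely minimized at $Z_0$. By Lemma B.1, $F_0$ is sharp. Openness and rescaling show that $F_{P_\gamma}$ is sharp for all small $\gamma$.

Finally, $F_{P_\gamma}>0$ everywhere on $\mathcal T$, because $P_\gamma$ has full support and $I+Z\neq0$. Proposition B.3 shows that $P_\gamma$, and hence every table near it, collapses with order $N-2$. ∎

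## C Learned Kernels

### C.1 Preliminaries

Write $J_\lambda=\eta/\sqrt{\sigma^2+\lambda}$ and $V=\operatorname{tr}K\operatorname{tr}L$. Every pair in $\mathcal K$ has $V\le1$. Conversely, any $(K,L)$ rescaled to have traces $1/r$ is realized in $\mathcal K$, by $e(x)^\top Ke(x')$ and $e(y)^\top Le(y')$.

Near a collapsing table we have $\sigma\ge\eta/J^*\ge cVA$. Consequently, on the disc of radius $\sigma/2$ about $(\eta,\sigma)$, the function
$$\varphi(x,y)=x/\sqrt{y^2+\lambda}$$
has first derivatives $O(1/\sigma)$ and second derivatives $O(1/\sigma^2)$, uniformly in $\lambda\ge0$.

### C.2 Lemmas

**Lemma C.1 (Perturbed objectives).** *Let $P$ collapse with order $d$. Work at any table in the neighborhood of Definition 4.1, and let $c_1$ be the constant $c$ in (ii). Let $0<\varepsilon\le1/4$ and $0\le\lambda\le\varepsilon^{2d+1}$. Suppose that an objective $\Phi$ on $\mathcal K$ satisfies*
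$$|\Phi-J_\lambda|\le C\varepsilon\qquad\text{whenever }A\ge c_1\varepsilon^d. \tag{9}$$
*Then $\sup\Phi\ge J^*-C\varepsilon$, and every pair with $\Phi\ge\sup\Phi-\varepsilon$ has $A\le C\varepsilon^d$.*

*Proof.* Scale the pair from (ii) so that $V=r^{-2}$. It has $\sigma\ge c\varepsilon^d$, and hence
$$J_\lambda\ge J\big(1-\lambda/(2\sigma^2)\big)\ge J^*-C\varepsilon .$$
With (9), this proves the first claim. A near-maximizer of $\Phi$ either has $A<c_1\varepsilon^d$, or has $J\ge J_\lambda\ge J^*-C\varepsilon$ by (9). In the second case, apply (i). ∎

### C.3 Main Results

*Proof of Theorem 5.1.* Let $\hat P$ be the empirical training table, and write $\hat A=A(\hat P)$.

**(a)** Put $\varepsilon=\lambda^{1/(2d+1)}+n^{-1/(d+1)}$. With probability tending to one, $\hat P$ lies in the neighborhood of Definition 4.1. By Lemma A.1, $(\hat\eta,\hat\sigma)$ is within $CV/n$ of $(\eta(\hat P),\sigma(\hat P))$. The derivative bound on $\varphi$ gives
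$$|\hat J^\lambda-J_\lambda(\hat P)|\le\frac C{n\hat A}\qquad\text{whenever }n\hat A\ge C. \tag{10}$$
Since $n\varepsilon^d\ge1/\varepsilon$, condition (9) holds at $\hat P$. So the maximizer has $\hat A\le C\varepsilon^d$.

By (7), $\sqrt A$ and $\sqrt{\hat A}$ differ by $O_P(n^{-1/2})=o_P(\varepsilon^{d/2})$, uniformly over kernels. Thus $A\le C\varepsilon^d$ with probability tending to one, and (6) applies.

**(c)** With probability tending to one, the delta kernels have $\hat J^\lambda\ge c$. The maximizer then has $\hat\eta\ge c\sqrt\lambda$. Since $1/n\le\lambda=o(\sqrt\lambda)$, Lemma A.1 gives
$$\hat A\ge\eta(\hat P)\ge c\sqrt\lambda. \tag{11}$$
As $n^{-1/2}=o(\lambda^{1/4})$, inequality (7) gives $A\ge c\sqrt\lambda$ with probability tending to one. Apply Proposition 2.2(a).

**(b)** Now $\varepsilon\le2\lambda^{1/(2d+1)}$. By (11), the error in (10) at the maximizer is at most $C\sqrt\lambda\le C\varepsilon$. So Lemma C.1 gives $J_\lambda\ge J^*-C\varepsilon$ at $\hat P$. On the other hand,
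$$J_\lambda^{-2}=J^{-2}+\lambda/\eta^2\ge(J^*)^{-2}+\lambda/\eta^2 .$$
Hence $\lambda/\eta(\hat P)^2\le C\varepsilon$, and $\hat A\ge\eta(\hat P)\ge c\varepsilon^d$. Transfer this bound to $P$ as in (a), and apply Proposition 2.2(a). ∎

*Proof of Theorem 5.2.*

**(a)** Put $\varepsilon=(\lambda+1/b)^{1/(2d+1)}$. By Lemma C.1 and (6), it suffices to verify (9) at $P$ for $\Phi=\mathbb E\hat J^\lambda$.

Fix a pair with $A\ge c_1\varepsilon^d$. Rescale it to $V=1$, which replaces $\lambda$ by $\lambda/V\ge\lambda$. Let $\hat P$ be the table of the batch, and let $\Delta=(\hat\eta-\eta,\hat\sigma-\sigma)$. We claim that
$$|\Delta|\le C\big(\|\hat P-P\|+1/b\big).$$
Indeed, $\eta$ and $w$ are Lipschitz in the table. Also $\hat P$ is supported within the support of $P$, where $|\hat P/P-1|\le C\|\hat P-P\|$. So the standard deviation of a fixed function changes by at most this relative amount. Lemma A.1 now gives the claim.

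It follows that $\mathbb E|\Delta|^2=O(1/b)$ and $\Pr(|\Delta|>\sigma/2)\le Ce^{-cb\sigma^2}$.

We have $\mathbb E\hat\eta=\eta$. Since $\sigma^2$ is a polynomial in the table, Lemma A.1 gives $\mathbb E\hat\sigma^2=\sigma^2+O(1/b)$. Hence
$$\mathbb E\hat\sigma-\sigma=\frac{\mathbb E\hat\sigma^2-\sigma^2-\mathbb E(\hat\sigma-\sigma)^2}{2\sigma}=O\Big(\frac1{b\sigma}\Big).$$
Expand $\varphi$ to first order about $(\eta,\sigma)$. The remainder is $O(|\Delta|^2/\sigma^2)$ when $|\Delta|\le\sigma/2$, and is always $O(\lambda^{-1/2}+1/\sigma)$. Thus
$$|\Phi-J_\lambda|\le\frac C{b\sigma^2}+C\big(\lambda^{-1/2}+1/\sigma\big)e^{-cb\sigma^2}.$$
Here $b\sigma^2\ge cb\varepsilon^{2d}\ge c\max\{1/\varepsilon,\ b^{1/(2d+1)}\}$. The first term is therefore $O(\varepsilon)$, and the second decays faster than any power of $1/b$. This proves (9).

**(b)** The null limit of $m\hat\eta$ has mean zero and variance at most $CV^2$, so $|\psi|\le CV$. The objective is scale invariant, and it differs from $J$ by at most $C/(mA)$. Lemma C.1, with $\lambda=0$ and $\varepsilon=m^{-1/(d+1)}$, gives $mA\le Cm^{1/(d+1)}$. Apply Proposition 2.2(b).

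**(c)** Apply Lemma C.1 at the empirical table, with $\Phi=J_\lambda$ and $\varepsilon=n^{-1/d}$. This is allowed because $\varepsilon^{2d+1}\ge n^{-3}\ge\lambda$. It gives $\hat A\le C/n$ with probability tending to one.

By (7), there is $C_2$ such that $nA\le C_2$ with probability at least $1/2$ for all large $n$. By Proposition 2.2(c), the supremum of $\pi_n$ over pairs with $nA\le C_2$ has $\limsup$ below one. The test sample is independent of the training sample, so the overall power also has $\limsup$ below one. ∎
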